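\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\Ce}{C_{\mathrm{ent}}}
\newcommand{\Cc}{C_{\mathrm{cl}}}

\begin{document}
\title{Multi-User Blind Symmetric Private Information Retrieval from Entangled Servers at a Rate Independent of the Number of Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-user blind symmetric private information retrieval, each of $M$ users holds one index of a desired file, and user $m$ hides its index from the other users and from any $T_m$ of the $N$ servers. The schemes of Lu, Jia and Jafar and of Zhu, Yan and Tang need $N>T_1+\ldots+T_M$. For fixed $N$, the rate of every classical scheme decays exponentially in $M$. We show that this decay disappears when the servers share entanglement, although all queries, answers and stored data remain classical. Files are arbitrarily long, answers have fixed length, and decoding has zero error. For replicated storage, faultless servers and $N>T=\max_mT_m$, the capacity is at least $\frac{1}{2(T+1)}$ for any numbers of users and files. If moreover $M\geq2$ and every user is protected against any $N-1$ servers, the capacity with $F$ files lies between $\frac{1}{2N}$ and $\frac{1}{2N}+F^{-1/2}$. The asymptotic capacity is then exactly half that of a single user, whatever the value of $M$. For $X$-secure $(N,K+X)$ MDS coded storage, with decoding robust to $B$ Byzantine and $U$ unresponsive servers, a positive rate independent of $M$ and $F$ is achievable whenever $N\geq T+2(K+X+2B+U)-1$. The construction is a magic square game played over a polynomial ring of characteristic two.
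\end{abstract}

\begin{IEEEkeywords}
Private information retrieval, blind privacy, capacity, entanglement, interference alignment, Lagrange encoding.
\end{IEEEkeywords}

\section{Introduction}
Private Information Retrieval (PIR) lets a user fetch a file from $N$ servers without telling them which file it wants \cite{Chor}. For long files, efficiency is measured by the retrieval rate, the number of desired symbols per downloaded symbol. With replicated storage and $T$ colluding servers, the best rate tends to $1-T/N$ as the number of files grows \cite{SunJafar}.

Lu, Jia and Jafar \cite{LJJ} introduced a version in which no single party knows the address of the file. Each of $M$ users holds one index $\theta_m$, which must stay hidden from any $T_m$ servers and from the other users. All users should learn the file labeled $(\theta_1,\ldots,\theta_M)$ and nothing more. This amounts to a one-round secure evaluation of an arbitrary function whose table is held by the servers. Zhu, Yan and Tang \cite{ZYT} extended the problem to $X$-secure MDS coded storage with $B$ Byzantine and $U$ unresponsive servers. They achieved the rate
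\begin{equation}\label{eq:lagrange}
1-\frac{K+X+T_1+\ldots+T_M+2B-1}{N-U},
\end{equation}
where each server stores a fraction $1/K$ of the database size. Both papers ask whether their rates are optimal.

The sum $T_1+\ldots+T_M$ is what limits these schemes: every additional user needs additional servers. A classical system cannot avoid a cost of this kind. If all $T_m$ equal $T$, a counting argument in the style of \cite{BGKL,PRS} bounds the rate of every classical scheme by $2^{-\lfloor MT/N\rfloor}$ (Theorem~\ref{thm:classical}).

The main finding of this paper is that the cost is not inherent in the task. We let the servers share an entangled state, prepared before the files and indices exist. The servers still do not communicate, and the users and all messages are classical. For long files, fixed-length answers and zero-error decoding, we prove the following, where $T=\max_mT_m$ and $F$ is the number of files.
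\begin{itemize}
\item With replicated storage and $B=U=0$, any $N>T$ servers can serve any number of users at every rate below $\frac1{2(T+1)}$ (Corollary~\ref{cor:rates}).
\item This is asymptotically optimal when $M\geq2$ and every $T_m$ equals $N-1$. The capacity is then within $F^{-1/2}$ of $\frac1{2N}$ (Theorem~\ref{thm:capacity}). The converse allows arbitrary finite-dimensional states, measurements and decoders. Thus the second user halves the asymptotic capacity, and all further users cost nothing.
\item With secure coded storage and faulty servers, a positive rate independent of $M$ and $F$ is achievable if $N\geq T+2(K+X+2B+U)-1$ (Theorem~\ref{thm:scheme} and Corollary~\ref{cor:rates}). As in \cite{ZYT}, faulty servers are treated as a threat to decoding; deliberate disclosure by a server to a user is not covered.
\end{itemize}
For example, take two replicated servers and twenty users with one bit each. No classical rate exceeds $1/1024$. With entanglement the capacity is within $10^{-6}$ of $1/4$.

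The scheme rests on a new use of the Mermin--Peres magic square \cite{Mermin,Peres}. When the bits of that game are replaced by polynomials, its characteristic sign becomes a linear functional of $\tau u^2$. Here $\tau$ is a square-free monomial naming the queries, and $u$ selects a symbol of the file. The products $\tau u^2$ are all distinct as $u$ ranges over monomials, so one functional can hold an entire function table. The measurement outcomes involve only products that are linear in $u$. Those products overlap almost completely and fit in a short answer.

Section~\ref{sec:model} gives the model, Section~\ref{sec:scheme} the scheme, and Section~\ref{sec:converse} the converse bounds. Earlier work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:conclusion} lists what remains open. The privacy of the scheme is proved in the Appendix.

We use the following notation.
\begin{itemize}
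\item $[n]=\{1,\ldots,n\}$, and $u\cdot v=\sum_iu_iv_i$.
\item For $q$ a power of two, $\chi(a)=(-1)^{\mathrm{Tr}(a)}$, where $\mathrm{Tr}:\Fq\to\mathbb F_2$ is the trace. Thus $\chi(a^2)=\chi(a)$.
\end{itemize}

\section{System Model}\label{sec:model}
The database $\mathcal W$ consists of independent files $\mathbf W^{\mathbf f}$, each uniform on $\Fq^L$. They are labeled by
\[
\mathbf f\in\mathcal F=\mathbb Z_{F_1}\times\cdots\times\mathbb Z_{F_M},\qquad F_m\geq2 .
\]
Put $F=|\mathcal F|$ and $F_{\min}=\min_mF_m$. Server $n$ stores a string $\mathcal Y_n$ of $FL/K$ symbols. Any $X$ of these strings are jointly independent of $\mathcal W$, and any $K+X$ of them determine $\mathcal W$. Replicated storage is the case $K=1$, $X=0$.

User $m$ has a uniform index $\theta_m\in\mathbb Z_{F_m}$, private randomness $\mathcal Z_m$, and a threshold $1\leq T_m<N$. Write $\theta=(\theta_1,\ldots,\theta_M)$ and $T=\max_mT_m$. The servers share randomness $\widetilde{\mathcal Z}$ that the users do not see. The database together with its encoding, the individual $\theta_m$ and $\mathcal Z_m$, and $\widetilde{\mathcal Z}$ are mutually independent and take finitely many values. Each server also holds one subsystem of a fixed finite-dimensional quantum state.

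A scheme has three phases.
\begin{enumerate}
\item \emph{Query Phase:} User $m$ computes $Q_1^m,\ldots,Q_N^m$ from $(\theta_m,\mathcal Z_m)$ and sends $Q_n^m$ to server $n$.
\item \emph{Answer Phase:} Server $n$ measures its subsystem in a way that depends on its queries, $\mathcal Y_n$ and $\widetilde{\mathcal Z}$. The outcome is its prescribed answer $A_n\in\Fq^{d_n}$, where $d_n$ is fixed. Up to $U$ servers send nothing, and up to $B$ others send arbitrary strings.
\item \emph{Decoding Phase:} User $m$ computes an output from $(\theta_m,\mathcal Z_m)$ and the received strings.
\end{enumerate}
The requirements are as follows.
\begin{itemize}
\item \textbf{Correctness:} Every user outputs $\mathbf W^\theta$ with probability one.
\item \textbf{User Privacy:} $I(Q^m_{\mathcal T};\theta_m)=0$ whenever $|\mathcal T|\leq T_m$.
\item \textbf{Blind Privacy and Server Privacy:} For every $m$,
\begin{equation}\label{eq:blind}
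I\big(A_{[N]};\mathcal W,(\theta_{m'})_{m'\neq m}\,\big|\,\theta_m,\mathcal Z_m,\mathbf W^\theta\big)=0 .
\end{equation}
\end{itemize}
Condition \eqref{eq:blind} has the conditional form used in \cite{LJJ} and in the appendix of \cite{ZYT}. It concerns the prescribed answers, in line with the assumption of \cite{ZYT} that corrupted answers tell the users nothing further.

The retrieval rate is $R=L/\sum_{n}d_n$. Note that we charge the full answer lengths of all $N$ servers, whereas \cite{ZYT} charges the answer entropies of the responsive ones. Let $\Ce$ be the supremum of $R$ over all choices of $q$, $L$, storage code, shared state and scheme. Let $\Cc$ be the same supremum without the quantum state.

\section{A Scheme Based on a Polynomial Magic Square}\label{sec:scheme}
In this section $q$ is a power of two. We need one published result, the existence of Private Simultaneous Messages (PSM) protocols.

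\begin{Lemma}[\cite{FKN,IK}]\label{lem:psm}
Let $g$ be a public function of $r$ inputs from finite sets. Then $r$ players who hold one input each and share a finite random variable can each send one message with two properties. The messages determine the value of $g$, and their joint distribution depends on the inputs only through that value.
\end{Lemma}

We also recall how commuting observables are measured. A unitary representation $v\mapsto O(v)$ of the additive group $\Fq^h$ decomposes as $O(v)=\sum_{y\in\Fq^h}\chi(y\cdot v)\Pi_y$, where $\{\Pi_y\}$ is a projective measurement. To \emph{measure} $O$ is to perform this measurement and output $y$. If parties sharing $|\Psi\rangle$ measure $O_1,\ldots,O_r$, their outputs satisfy
\begin{equation}\label{eq:fourier}
\mathbb E\,\chi\Big(\sum_cy_c\cdot v_c\Big)=\langle\Psi|\bigotimes_cO_c(v_c)|\Psi\rangle .
\end{equation}
These Fourier coefficients determine the joint distribution of the outputs.

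\subsection{Example for Illustration}
Two parties hold bits $s$ and $t$ and share two EPR pairs, numbered $0$ and $1$. The first party measures the Pauli operators $\sX_0\sX_1^s$ and $\sZ_0^s\sZ_1$, obtaining bits $\xi_1,\zeta_1$. The second measures $\sZ_0^t\sX_1$ and $\sX_0\sZ_1^t$, obtaining $\xi_2,\zeta_2$. These are two rows and two columns of the magic square, and the outcomes always satisfy
\[
\xi_1+t\zeta_1+s\xi_2+\zeta_2=st .
\]
This alone is easy to imitate classically. Now let $s$ and $t$ be indeterminates, chosen from two disjoint lists of length $n$. Let $u$ range over the homogeneous polynomials of degree $j$ in all $2n$ indeterminates. The outcomes become linear functionals, and the identity becomes
\[
\xi_1(u)+\zeta_1(tu)+\xi_2(su)+\zeta_2(u)=\Lambda(stu^2),
\]
for any linear functional $\Lambda$ known to both parties.

Let $\ell$ be the number of monomials of degree $j$. The $n^2\ell$ monomials $stu^2$ are distinct, so $\Lambda$ can encode $n^2$ arbitrary files of $\ell$ bits. The products $su$ and $tu$ all have degree $j+1$, and for large $j$ there are only $(1+o(1))\ell$ monomials of that degree. Each party therefore sends about $2\ell$ bits, however large $n$ is.

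\subsection{The Ring Protocol}
The next lemma carries this out for any number of parties. It also identifies the exact distribution of the outcomes, which is needed for privacy.

\begin{Lemma}\label{lem:ring}
Let $r\geq2$, $w\geq1$ and $\epsilon>0$. There are integers $\ell\geq1$ and $h_1,\ldots,h_r\leq(2+\epsilon)\ell$, and matrices $\mathbf H_c(x)\in\Fq^{\ell\times h_c}$ of rank $\ell$ for $c\in[r]$ and $x=(x_1,\ldots,x_r)\in(\{0,1\}^w)^r$, with the following property. Let $\Phi:(\{0,1\}^w)^r\to\Fq^\ell$ be any table. Then $r$ entangled parties, where party $c$ knows $x_c$ and $\Phi$, can without communication output $y_c\in\Fq^{h_c}$ such that $(y_1,\ldots,y_r)$ is uniform on the solutions of
\begin{equation}\label{eq:ring}
\sum_{c=1}^r\mathbf H_c(x)\,y_c=\Phi(x).
\end{equation}
\end{Lemma}

\begin{IEEEproof}
\emph{Spaces and matrices.} Work in the polynomial ring over $\Fq$ in the $\nu=2rw$ variables $z_{c,e,0},z_{c,e,1}$, with $c\in[r]$ and $e\in[w]$. Party $c$ forms the monomial
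\[
s_c=\prod_{e\in[w]}z_{c,e,x_c(e)},
\]
where $x_c(e)$ is the $e$-th bit of $x_c$. Write $s_{<c}=s_1\cdots s_{c-1}$, $s_{>c}=s_{c+1}\cdots s_r$ and $\tau_x=s_1\cdots s_r$. The monomial $\tau_x$ is square-free and determines $x$.

Fix $j\geq1$. For $0\leq i\leq r$, let $V_i$ be the space of homogeneous polynomials of degree $j+iw$, with its monomial basis. Put $\ell=\dim V_0$ and $h_c=\dim V_{c-1}+\dim V_{r-c}$. Since
\[
\frac{\dim V_i}{\ell}=\prod_{d=j+1}^{j+iw}\frac{d+\nu-1}{d}\leq\exp(2r^2w^2/j),
\]
a large $j$ gives $h_c\leq(2+\epsilon)\ell$. Let $\mathbf H_c(x)^{\mathsf T}$ be the matrix of the injective linear map
\[
V_0\to V_{c-1}\times V_{r-c},\qquad u\mapsto(s_{<c}u,\;s_{>c}u).
\]

\emph{One run.} Let $\Lambda$ be a linear functional on the homogeneous polynomials of degree $2j+rw$. For $0\leq i<r$, consider the register with basis $\{|g\rangle:g\in V_i\}$. For $a\in V_i$ and $b\in V_{r-i}$ define
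\[
\sX_i(a)|g\rangle=|g+a\rangle,\qquad \sZ_i(b)|g\rangle=\chi(\Lambda(bg))|g\rangle .
\]
On register $0$ define in addition
\[
\sX_r(a)=\sZ_0(a)\ \ (a\in V_r),\qquad\sZ_r(b)=\sX_0(b)\ \ (b\in V_0).
\]
These matrices are real orthogonal, and for all $0\leq i\leq r$,
\begin{equation}\label{eq:comm}
\sZ_i(b)\sX_i(a)=\chi(\Lambda(ab))\,\sX_i(a)\sZ_i(b).
\end{equation}

Link $i$ is the state $|V_i|^{-1/2}\sum_{g\in V_i}|g\rangle|g\rangle$. For $1\leq i<r$ it is shared by parties $i$ and $i+1$. Link $0$ is shared by parties $r$ and $1$. For $(a,b)\in V_{c-1}\times V_{r-c}$, party $c$ has the operator
\begin{equation}\label{eq:O}
O_c(a,b)=\sX_{c-1}(a)\sZ_{c-1}(s_cb)\otimes\sX_c(s_ca)\sZ_c(b).
\end{equation}
In the product $O_c(a,b)O_c(a',b')$, each tensor factor acquires the sign $\chi(\Lambda(s_ca'b))$ by \eqref{eq:comm}. The two signs cancel, so $O_c$ is a representation. Party $c$ measures it.

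Let $\Xi_\Lambda(v)$ be the Fourier coefficient \eqref{eq:fourier} at $v=((a_c,b_c))_{c\in[r]}$. It is a product of one factor per link. On link $i$, an operator $\mathbf A\otimes\mathbf B$ has expectation $\mathrm{tr}(\mathbf A^{\mathsf T}\mathbf B)/|V_i|$. For $1\leq i<r$ the two operators are
\[
\mathbf A=\sX_i(s_ia_i)\sZ_i(b_i),\quad\mathbf B=\sX_i(a_{i+1})\sZ_i(s_{i+1}b_{i+1}),
\]
and on link $0$ they are
\[
\mathbf A=\sZ_0(s_ra_r)\sX_0(b_r),\quad\mathbf B=\sX_0(a_1)\sZ_0(s_1b_1).
\]
We draw two conclusions.

(i) Suppose that $(a_c,b_c)=(s_{<c}u,s_{>c}u)$ for all $c$. Then $\mathbf A=\mathbf B$ on every link $i\geq1$, and those factors equal $1$. On link $0$ we have $\mathbf A=\sZ_0(\tau_xu)\sX_0(u)$ and $\mathbf B=\sX_0(u)\sZ_0(\tau_xu)$. By \eqref{eq:comm},
\[
\Xi_\Lambda(v)=\chi\big(\Lambda(\tau_xu^2)\big).
\]

(ii) Suppose that $\Xi_\Lambda(v)\neq0$ for every $\Lambda$ in some basis of the dual space. For $i<r$, the trace of $\sX_i(a)\sZ_i(b)$ vanishes unless $a=0$ and $\Lambda(bg)=0$ for all $g\in V_i$. Hence $a_1=b_r$, and for $1\leq i<r$,
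\[
a_{i+1}=s_ia_i,\qquad(b_i-s_{i+1}b_{i+1})\,g=0\quad\forall g\in V_i .
\]
The ring has no zero divisors, so $b_i=s_{i+1}b_{i+1}$. Thus $v$ has the form in (i), with $u=a_1$.

\emph{Loading the table.} Index the coordinates of $\Phi(x)$ by the monomials $\mu\in V_0$. The monomials $\tau_x\mu^2$ are distinct for distinct pairs $(x,\mu)$, because the parities of the exponents reveal $\tau_x$. So there is a functional $\Lambda_\Phi$ with
\[
\Lambda_\Phi(\tau_x\mu^2)=\Phi(x)_\mu^2\quad\text{for all }x,\mu .
\]
For $u=\sum_\mu u_\mu\mu$, characteristic two gives $u^2=\sum_\mu u_\mu^2\mu^2$. Therefore
\begin{equation}\label{eq:load}
\chi\big(\Lambda_\Phi(\tau_xu^2)\big)=\chi\big((u\cdot\Phi(x))^2\big)=\chi(u\cdot\Phi(x)).
\end{equation}

The parties perform one run with $\Lambda_\Phi$ and two runs with each member of a fixed basis of the dual space, all on separate links. Each party outputs the sum of its outcomes, so the Fourier coefficients of the runs multiply. By (i) and \eqref{eq:load}, the product equals $\chi(u\cdot\Phi(x))$ at $v=(\mathbf H_c(x)^{\mathsf T}u)_c$, since each repeated run contributes the square of a sign. By (ii), it vanishes at every other $v$. These are the Fourier coefficients of the uniform distribution on the solutions of \eqref{eq:ring}.
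\end{IEEEproof}

\subsection{Replacing Parties by Committees}
A server with coded storage does not know the files, and it may be faulty. We therefore apply Lemma~\ref{lem:ring} only to public tables, and let a committee of servers play each party. The committee obtains Shamir shares of the party's output. The tool is the quantum polynomial code of \cite{AB,CGL}. Fix distinct points $\alpha_1,\ldots,\alpha_N\in\Fq$.

\begin{Lemma}\label{lem:committee}
In the setting of Lemma~\ref{lem:ring}, let $\mathcal S_1,\ldots,\mathcal S_r\subseteq[N]$ each have size $\kappa=2\Delta+1$, and let $\beta\in\Fq$ differ from all $\alpha_n$. Suppose that every server in $\mathcal S_c$ knows $x_c$ and $\Phi$. Then by local measurements on a shared state, each $n\in\mathcal S_c$ can obtain $Y_c(\alpha_n)$. Here $Y_c$ is a random polynomial of degree at most $\Delta$ with coefficients in $\Fq^{h_c}$, and $(Y_c(\beta))_{c\in[r]}$ is uniform on the solutions of \eqref{eq:ring}.
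\end{Lemma}

\begin{IEEEproof}
It suffices to treat one run, since outcomes of different runs are added. On a register with basis $\Fq^p$, let $\sX(g)|v\rangle=|v+g\rangle$ and $\sZ(g)|v\rangle=\chi(g\cdot v)|v\rangle$. The Fourier transform exchanges $\sX(g)$ and $\sZ(g)$. Apply it to party $r$'s half of link $0$, in both the state and the operators. Then \eqref{eq:O} takes the form
\[
O_c(a,b)=\sX(\mathbf M_ca)\,\sZ(\mathbf M_c'b)
\]
on the joint register of party $c$, for matrices $\mathbf M_c,\mathbf M'_c$ over $\Fq$.

Encode this register by the isometry
\[
\mathsf V_c|v\rangle\ \propto\sum_{\deg f\leq\Delta,\ f(\beta)=v}\ \bigotimes_{n\in\mathcal S_c}|f(\alpha_n)\rangle ,
\]
where $f$ is a vector polynomial, and give the $n$-th factor to server $n$. A server in several committees holds a separate register for each. The encoded state does not depend on $x$.

Let $\omega_{c,n}\neq0$ be the Lagrange weights, which satisfy $\sum_{n\in\mathcal S_c}\omega_{c,n}g(\alpha_n)=g(\beta)$ whenever $\deg g\leq2\Delta$. For a vector polynomial $g$ of degree at most $\Delta$, the definition of $\mathsf V_c$ gives
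\begin{align*}
\Big(\bigotimes_n\sX(g(\alpha_n))\Big)\mathsf V_c&=\mathsf V_c\,\sX(g(\beta)),\\
\Big(\bigotimes_n\sZ(\omega_{c,n}g(\alpha_n))\Big)\mathsf V_c&=\mathsf V_c\,\sZ(g(\beta)).
\end{align*}
Server $n$ measures the representation $(a,b)\mapsto O_c(\omega_{c,n}^{-1}a,b)$ on its factor and obtains $y_{c,n}$. Let $y_c$ denote the outcomes of the unencoded run. By \eqref{eq:fourier}, for all vector polynomials $v_c$ of degree at most $\Delta$,
\begin{equation}\label{eq:transversal}
\mathbb E\,\chi\Big(\sum_{c,n}\omega_{c,n}\,y_{c,n}\cdot v_c(\alpha_n)\Big)=\mathbb E\,\chi\Big(\sum_cy_c\cdot v_c(\beta)\Big).
\end{equation}

Take one $v_c$ with $v_c(\beta)=0$ and set the others to zero. The right side is $1$ for every scalar multiple of $v_c$. Hence $\sum_n\omega_{c,n}y_{c,n}\cdot v_c(\alpha_n)=0$ with probability one. In each coordinate, this imposes $\Delta$ independent linear conditions on a vector of length $2\Delta+1$. The evaluations of polynomials of degree at most $\Delta$ satisfy them and form a space of dimension $\Delta+1$, so they are all the solutions. Thus $y_{c,n}=Y_c(\alpha_n)$ with $\deg Y_c\leq\Delta$. The left side of \eqref{eq:transversal} now equals $\mathbb E\,\chi(\sum_cY_c(\beta)\cdot v_c(\beta))$. So $(Y_c(\beta))_c$ is distributed as $(y_c)_c$.
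\end{IEEEproof}

\subsection{General Construction}\label{sec:general}
Put
\[
E=K+X+2B+U .
\]
Call committees $\mathcal S_1,\ldots,\mathcal S_r$ \emph{$T$-avoiding} if every set of $T$ servers is disjoint from at least one of them. This forces $r\geq2$. Fix such a family with common size $\kappa=2\Delta+1\geq2E-1$, and let
\[
P=\Delta+2-E\geq1 .
\]
Embed $\mathcal F$ in $\{0,1\}^w$ with $w=\lceil\log_2F\rceil$; all tables below are zero on unused strings. Fix $\epsilon>0$ and take $\ell$, $h_c$ and $\mathbf H_c$ from Lemma~\ref{lem:ring}.

\subsubsection*{Storage}
We use the Lagrange storage code of \cite{ZYT}. Let $q\geq N+P(K+X)$. Choose points $\beta_{i,k}$, for $i\in[P]$ and $k\in[K+X]$, distinct from each other and from all $\alpha_n$. A file consists of $J$ frames of $\ell PK$ symbols, so $L=J\ell PK$. We suppress the frame index.

For $\mathbf f\in\mathcal F$, $\mu\in[\ell]$ and $i\in[P]$, let $\varphi^{\mathbf f}_{\mu,i}$ be the polynomial of degree less than $K+X$ whose value at $\beta_{i,k}$ is the file symbol $W^{\mathbf f}_{\mu,i,k}$ for $k\leq K$, and fresh uniform noise for $k>K$. Server $n$ stores all the values $\varphi^{\mathbf f}_{\mu,i}(\alpha_n)$. The values of such a polynomial at any $K+X$ distinct points are jointly uniform and determine it. This gives both storage requirements.

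\subsubsection*{Queries}
User $m$ draws $x_{1,m},\ldots,x_{r,m}\in\mathbb Z_{F_m}$ uniformly subject to $\sum_cx_{c,m}=\theta_m$. It sends $x_{c,m}$ to every server in $\mathcal S_c$. Committee $c$ thus knows $x_c=(x_{c,1},\ldots,x_{c,M})\in\mathcal F$, and
\[
x_1+\ldots+x_r=\theta .
\]

\subsubsection*{Header}
The matrices $\mathbf H_c(x)$ depend on all the queries, so the users may not see them. We randomize them in the manner of \cite{Kilian}. The servers draw independent uniform invertible matrices $\mathbf G_c\in\Fq^{h_c\times h_c}$ from $\widetilde{\mathcal Z}$. They apply Lemma~\ref{lem:psm} to the function that maps the inputs $(x_c,\mathbf G_c)_{c\in[r]}$ to
\[
\mathbf D_c=\mathbf H_c(x)\mathbf G_c^{-1},\qquad c\in[r].
\]
Every server in $\mathcal S_c$ sends the message of player $c$. This header is sent once, and its length does not depend on $J$.

\subsubsection*{Answers}
The following is done for each frame and each $k\in[K]$, with fresh entanglement and randomness. For each $i\in[P]$, the servers apply Lemma~\ref{lem:committee} with $\beta=\beta_{i,k}$, independently, to these tables:
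\begin{itemize}
\item the zero table, which gives polynomials $Y_c^{0,i}$;
\item for each $\mathbf f$ and $\mu$, the table that equals the $\mu$-th unit vector if $x_1+\ldots+x_r=\mathbf f$ and is zero otherwise, which gives polynomials $Y_c^{\mathbf f,\mu,i}$.
\end{itemize}
These take the place of the products of query polynomials in \cite{ZYT}. Let $\phi_i$ have degree less than $P$, with $\phi_i(\beta_{i,k})=1$ and $\phi_i(\beta_{i',k})=0$ for $i'\neq i$. From $\widetilde{\mathcal Z}$ draw independent vector polynomials $\psi_c$, uniform among those of degree less than $\kappa-2B-U$ that vanish at $\beta_{1,k},\ldots,\beta_{P,k}$. Define
\begin{equation}\label{eq:answer}
\mathbf a_c=\psi_c+\mathbf G_c\sum_{i\in[P]}\phi_i\Big(Y_c^{0,i}+\sum_{\mathbf f,\mu}\varphi^{\mathbf f}_{\mu,i}\,Y_c^{\mathbf f,\mu,i}\Big).
\end{equation}
Every server $n\in\mathcal S_c$ computes and sends $\mathbf a_c(\alpha_n)\in\Fq^{h_c}$.

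\subsubsection*{Decoding}
Whatever the faulty servers do to their own subsystems, the joint distribution of the other servers' answers is unchanged. Since $\kappa>2B+U$, a majority vote in each committee recovers the header, and hence the matrices $\mathbf D_c$. Next,
\[
\deg\mathbf a_c\leq(P-1)+(K+X-1)+\Delta=\kappa-2B-U-1 .
\]
So Reed--Solomon decoding recovers each $\mathbf a_c$ despite $B$ errors and $U$ erasures. By \eqref{eq:ring} and \eqref{eq:answer},
\begin{equation}\label{eq:decode}
\sum_{c\in[r]}\mathbf D_c\,\mathbf a_c(\beta_{i,k})=\big(W^\theta_{\mu,i,k}\big)_{\mu\in[\ell]} .
\end{equation}
Ranging over $i$, $k$ and the frames gives $\mathbf W^\theta$.

\begin{Theorem}\label{thm:scheme}
Suppose that $[N]$ contains a $T$-avoiding family of $r$ committees of the same odd size $\kappa\geq2E-1$. Then for all $M$ and all $F_1,\ldots,F_M$,
\[
\Ce\geq\frac{\kappa+3-2E}{4r\kappa}.
\]
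\end{Theorem}
\begin{IEEEproof}
Correctness was shown above, and the privacy conditions are verified in the Appendix. Apart from the header, the answers contain $JK\kappa\sum_ch_c\leq JK\kappa r(2+\epsilon)\ell$ symbols. Let $J\to\infty$ and then $\epsilon\to0$. This gives $\Ce\geq P/(2r\kappa)$, and $2P=\kappa+3-2E$.
\end{IEEEproof}

\begin{Corollary}\label{cor:rates}
The following hold for all $M$ and all $F_1,\ldots,F_M$.
\begin{enumerate}
\item If $K=1$, $X=B=U=0$ and $N>T$, then $\Ce\geq\frac1{2(T+1)}$.
\item If $N\geq T+2E-1$, then
\[
\Ce\geq\Big[2(2E-1)\tbinom{T+2E-1}{T}\Big]^{-1}.
\]
\item If $\kappa$ is odd and $2E-1\leq\kappa\leq N/(T+1)$, then
\[
\Ce\geq\frac1{4(T+1)}\Big(1-\frac{2E-3}{\kappa}\Big).
\]
\end{enumerate}
\end{Corollary}
\begin{IEEEproof}
For the second claim, use all subsets of size $2E-1$ of $[T+2E-1]$. For the third, use $T+1$ disjoint committees. The first claim is the third with $E=\kappa=1$.
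\end{IEEEproof}

\subsection{Complexity Analysis}
User $m$ uploads $r\kappa\lceil\log_2F_m\rceil$ bits in total. For replicated storage with $\kappa=1$, the shared state consists of EPR pairs between neighbors on a ring of $T+1$ servers. In that case $\psi_c=0$, so the amount of common randomness does not grow with $J$.

The entanglement grows linearly with $J$. Only blind privacy and server privacy require this, since \eqref{eq:decode} remains valid if the same measurement outcomes are reused in every frame.

The files must be very long. We have $\ell\leq(j+1)^{2rw}$, and $j=O(r^2w^2/\epsilon)$ suffices for $\epsilon\leq1$. For fixed $r$ and $\epsilon$ this gives $\ell=F^{O(\log\log F)}$. In addition, $J$ must be large enough to amortize the header. The scheme establishes a capacity bound and is not meant to be practical.

\section{Converse Bounds}\label{sec:converse}
In this section $T_1=\ldots=T_M=T$. Only correctness and user privacy are used.

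Both proofs begin by fixing a convenient family of queries. For each $m$ choose a set $\mathcal G_m$ of at most $T$ servers. By user privacy, $Q^m_{\mathcal G_m}$ has the same distribution for every value of $\theta_m$. Fix a value of $Q^m_{\mathcal G_m}$ of positive probability. For each value of $\theta_m$, fix a value of $\mathcal Z_m$ of positive probability that produces it. This assigns queries to every $\theta\in\mathcal F$, with two properties.
\begin{enumerate}
\item[Q1.] If $n\in\mathcal G_m$, the queries received by server $n$ do not depend on $\theta_m$.
\item[Q2.] There is a function $g_\theta$, namely the decoder of user $1$, that does not depend on the database and maps every answer vector of positive probability to $\mathbf W^\theta$.
\end{enumerate}
For each value of the database, we also fix values of $\mathcal Y_{[N]}$ and $\widetilde{\mathcal Z}$ of positive probability.

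The first bound adapts the counting argument of \cite{BGKL,PRS}. It is included to quantify the gain from entanglement.

\begin{Theorem}\label{thm:classical}
If every $T_m$ equals $T$, then for all $K,X,B,U$,
\[
\Cc\leq F_{\min}^{-\lfloor MT/N\rfloor}.
\]
\end{Theorem}
\begin{IEEEproof}
Let $\mathcal G_1,\ldots,\mathcal G_M$ be consecutive blocks of $T$ servers, taken cyclically. Every server lies in at least $t=\lfloor MT/N\rfloor$ of them. By Q1, it receives at most $F/F_{\min}^t$ different query tuples as $\theta$ varies. Without entanglement its answers are now deterministic. By Q2, the list of all these answers determines the database. Hence $FL\leq(F/F_{\min}^t)\sum_nd_n$.
\end{IEEEproof}

This proof lists the answers of one server to many different queries. Such a list need not exist when the queries call for incompatible measurements. Theorem~\ref{thm:classical} is in this sense a Bell inequality, and our scheme violates it. The next proof shows that a consistent list does exist when the servers split into two groups and one group has only two possible inputs.

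\begin{Theorem}\label{thm:capacity}
Let $K=1$, $X=B=U=0$ and $M\geq2$, and let every $T_m$ equal $T$. Put $F'=F/F_{\min}\geq\sqrt F$. If $T<N\leq2T$, then
\begin{equation}\label{eq:upper}
\Ce\leq\frac{N-T}{2N}+\frac{T}{NF'} .
\end{equation}
In particular, if $N=T+1$, then
\begin{equation}\label{eq:capacity}
\frac1{2N}\leq\Ce\leq\frac1{2N}+\frac{N-1}{NF'},
\end{equation}
so $\Ce\to\frac1{2N}$ as $F\to\infty$, uniformly in $M\geq2$.
\end{Theorem}
\begin{IEEEproof}
Assume $F_1=F_{\min}$. Take $\mathcal G_m=[T]$ for $m\geq2$, and $\mathcal G_1=[N]\setminus[T]$, which has size at most $T$. Consider the $2F'$ labels $\theta=(i,y)$, where $i\in\{0,1\}$ and $y=(\theta_2,\ldots,\theta_M)$ is arbitrary.

Fix the database. By Q1, the joint measurement of the servers in $[T]$ depends only on $i$. Denote its positive semidefinite elements by $\{\Pi^i_a\}_a$, where $a$ is the tuple of their answers. The joint measurement $\{\Omega^y_b\}_b$ of the other servers depends only on $y$. Let $|\Psi\rangle$ be a purification of the shared state; all operators act trivially on the purifying system. Since
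\[
\sum_{a_0,a_1}\langle\Psi|\,\Pi^0_{a_0}\Pi^1_{a_1}\otimes I\,|\Psi\rangle=1,
\]
we can choose a pair $(a_0,a_1)$ whose term is nonzero. For each $y$, substitute $I=\sum_b\Omega^y_b$ in that term. This yields some $b_y$ with
\begin{equation}\label{eq:overlap}
\langle\Psi|\,\Pi^0_{a_0}\Pi^1_{a_1}\otimes\Omega^y_{b_y}\,|\Psi\rangle\neq0 .
\end{equation}

We claim that for both values of $i$, the answer vector $(a_i,b_y)$ has positive probability when $\theta=(i,y)$. Otherwise the positive semidefinite operator $\Pi^i_{a_i}\otimes\Omega^y_{b_y}$ has zero expectation, and so it annihilates $|\Psi\rangle$ and $\langle\Psi|$. But the operator in \eqref{eq:overlap} equals both
\[
(\Pi^0_{a_0}\otimes\Omega^y_{b_y})(\Pi^1_{a_1}\otimes I)\quad\text{and}\quad(\Pi^0_{a_0}\otimes I)(\Pi^1_{a_1}\otimes\Omega^y_{b_y}).
\]
Its expectation would then vanish, a contradiction.

By Q2, $g_{(i,y)}(a_i,b_y)=\mathbf W^{(i,y)}$ for all $i$ and $y$. So the list $(a_0,a_1,(b_y)_y)$ determines $2F'$ files through a map that does not depend on the database. These files can take any values. Counting lists gives
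\[
2F'L\leq2\sum_{n\leq T}d_n+F'\sum_{n>T}d_n .
\]
The same holds with any set of $T$ servers in place of $[T]$. Averaging over these sets gives \eqref{eq:upper}. Finally, $N=T+1$ satisfies $N\leq2T$, and the lower bound in \eqref{eq:capacity} is the first claim of Corollary~\ref{cor:rates}.
\end{IEEEproof}

\begin{Remark}
The factor $1/2$ in \eqref{eq:capacity} does not follow from the absence of communication alone. Consider a hypothetical device that takes $x_1,\ldots,x_N$ and the database from the servers and returns uniform additive shares of $\mathbf W^{x_1+\ldots+x_N}$. It is non-signalling and gives rate $1/N$. For $N=T+1$ and many users, shared randomness therefore yields rate tending to $0$, entanglement yields $1/(2N)$, and general non-signalling correlations yield at least $1/N$.
\end{Remark}

\section{Related Work and Comparison}\label{sec:related}
\subsection{Multi-User Blind PIR}
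The problem is due to \cite{LJJ}, which also finds the classical asymptotic capacity for two users under a bounded-latency assumption. The general model, the storage code, and the polynomials $\phi_i$ and $\psi_c$ in \eqref{eq:answer} are taken from \cite{ZYT}. Both works multiply one query polynomial per user, which is why the thresholds add. Here the servers obtain polynomials of degree $\Delta$ by measurement, and $\Delta$ does not depend on $M$. The requirement $N\geq\sum_mT_m+E$ of \cite{ZYT} is thereby replaced by $N\geq\max_mT_m+2E-1$. When servers are plentiful compared with users, the classical rate \eqref{eq:lagrange} is higher than ours.

\subsection{Quantum PIR and Entanglement Assistance}
The single-user capacity results of \cite{SH,Allaix} use entangled servers that send quantum answers. Their gain over the classical asymptotic rate is at most the superdense coding factor of two. Our answers are classical. By Corollary~\ref{cor:rates} and Theorem~\ref{thm:classical}, the gain grows exponentially in $M$ already with two servers.

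Nonlocal games were used in \cite{Leditzky} to raise the capacity of classical multiple access channels. Yao and Jafar \cite{YJ} obtained exponential and unbounded gains for such channels with causal state information. Those results concern particular noisy channels, whereas all links here are noiseless.

\subsection{Simultaneous Messages}
With additive query shares, our servers face a long-output version of the generalized addressing function \cite{BGKL}. Quantum PSM protocols are studied in \cite{KN,GMPY}, with costs that depend on the function or on its circuit complexity. Ball, Podolskii and Prior \cite{BPP} recently gave classical PSM protocols of quasipolynomial size for all functions. There the referee knows the function. Our users do not know the database, and so Theorem~\ref{thm:classical} applies.

In Lemma~\ref{lem:ring} the decoding matrices do not depend on the table, and each party sends $2+\epsilon$ symbols per output symbol for inputs of any length. The nearest classical result of this kind known to us is the constant amortized rate for the weaker task of conditional disclosure of secrets \cite{AA}.

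\subsection{Origin of the Techniques}
The sign produced by link $0$ is that of the magic square \cite{Mermin,Peres}. Spaces of monomials that barely grow under multiplication are the basis of asymptotic interference alignment \cite{CJ}. Lemma~\ref{lem:committee} is the usual transversal measurement of a quantum polynomial code \cite{AB,CGL}. To our knowledge, the new ideas are to combine the first two through the squaring map, so that the sign carries an arbitrary table while the outcomes align, and to match the resulting rate with the converse of Theorem~\ref{thm:capacity}.

\section{Conclusion}\label{sec:conclusion}
With a fixed number of classical servers, the rate of multi-user blind PIR decays exponentially in the number of users. With $N\geq T+2E-1$ entangled servers it stays bounded away from zero. For faultless replicated servers and at least two users, each protected against any $N-1$ servers, the asymptotic zero-error capacity is $1/(2N)$.

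We have not determined the capacity for $N>T+1$. For replicated storage and $N\leq2T$, its asymptotic value lies between $\frac1{2(T+1)}$ and $\frac{N-T}{2N}$. We also do not know whether $T+2E-1$ servers are necessary for a rate independent of $M$, or whether Theorem~\ref{thm:capacity} survives when a vanishing error probability is allowed. The optimality of \eqref{eq:lagrange} among classical schemes is a separate question and is not addressed here.

\appendix[Proof of Privacies]
\begin{Lemma}
The scheme of Section~\ref{sec:general} satisfies user privacy. Moreover, given the database, its encoding, and all the users' indices and randomness, the distribution of $A_{[N]}$ depends only on $\mathbf W^\theta$. In particular, \eqref{eq:blind} holds.
\end{Lemma}
\begin{IEEEproof}
\emph{User Privacy.} A set of at most $T_m\leq T$ servers misses some committee. It therefore sees at most $r-1$ of the shares $x_{1,m},\ldots,x_{r,m}$. These are uniform and independent of $\theta_m$.

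\emph{Blind Privacy and Server Privacy.} Fix the database, its encoding, and all $\theta_m$ and $\mathcal Z_m$. This fixes $x$. Each $\mathbf H_c(x)$ has rank $\ell$, and invertible matrices act transitively, by right multiplication, on the $\ell\times h_c$ matrices of rank $\ell$. So the $\mathbf D_c$ are independent and uniform among such matrices. By Lemma~\ref{lem:psm}, the header has a distribution that depends on none of the fixed quantities.

Now condition also on the $\mathbf G_c$, on the randomness of the PSM protocol, and on all the polynomials $Y_c^{\mathbf f,\mu,i}$. By Lemma~\ref{lem:committee}, the vector $(Y_c^{0,i}(\beta_{i,k}))_c$ is uniform on the solutions of $\sum_c\mathbf H_c(x)y_c=0$. These vectors are independent over $i$, $k$ and the frames. By \eqref{eq:answer}, the vectors $(\mathbf a_c(\beta_{i,k}))_c$ are therefore independent, and each is uniform on the solutions of \eqref{eq:decode}.

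Given in addition all the $Y_c^{0,i}$, the masks $\psi_c$ make the $\mathbf a_c$ independent and uniform among the polynomials of degree less than $\kappa-2B-U$ with those values at $\beta_{1,k},\ldots,\beta_{P,k}$. Hence the conditional distribution of all the $\mathbf a_c$ depends only on $(\mathbf D_c)_c$ and $\mathbf W^\theta$. The header determines $(\mathbf D_c)_c$. So the joint distribution of the header and the remaining answers depends only on $\mathbf W^\theta$.
\end{IEEEproof}

\end{document}
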